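\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Critical Gaps for Two-Node Hermite Reconstruction in Bivariate Shift-Invariant Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteration that recovers a signal in a bivariate shift-invariant space by Hermite interpolation between consecutive nodes of a Cartesian grid, followed by orthogonal projection. The data are the derivatives of order less than $k$ in each variable. The critical gap is the supremum of the gap bounds that guarantee convergence. For the tensor-product sinc generator, we prove that it equals the Nyquist value $k$. For isotropic Gaussians ($p=2$), and for non-separable generators whose Fourier transform is continuous, nonnegative, radial, and asymptotic to $C|\bm\omega|^\beta e^{-\alpha|\bm\omega|^p}$ with $0<p\le1$, we determine it asymptotically as $k\to\infty$. It is $2^{1/p}$ times the gap allowed by the sufficient condition of Ghosh, Mulleti, and Seelamantula. Just beyond this threshold, we construct uniform grids on which the samples are stable but the iteration diverges for every positive relaxation parameter. In particular, the critical gap is asymptotic to $\sqrt{8k/(\pi e)}$ for the standard Gaussian and tends to $2\sqrt2$ for the hypergeometric generator of those authors.
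\end{abstract}

\begin{IEEEkeywords}
Aliasing, derivative sampling, divergence, Hermite interpolation, iterative reconstruction, shift-invariant spaces.
\end{IEEEkeywords}

\section{Introduction}
Many algorithms for irregular sampling interpolate the data locally, project the interpolant onto the signal space, and repeat these steps on the residual. Their convergence is usually proved under a bound on the largest gap between the nodes. When this bound is far below the spacing that permits stable recovery, the loss may come from the proof or from the algorithm itself.

For bandlimited signals, Gr\"ochenig \cite{Gro} analyzed such an iteration with piecewise linear interpolation. Razafinjatovo \cite{Raz} incorporated $k$ derivative orders through Taylor polynomials. Selvan and Radha \cite{SR} used two-node Hermite interpolation and reached gaps of about $4k/(\pi e)$ Nyquist intervals. A version for shift-invariant spaces, involving a Bernstein constant of order $2k$, appears in \cite{Sel}. Thao, Rzepka, and Mi\'skowicz \cite{TRM} observed that the piecewise linear iteration alternates orthogonal projections in a Sobolev space.

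Stability of the samples is a separate question. Gr\"ochenig, Romero, and St\"ockler \cite{GRS} gave sharp density theorems for derivative sampling on the line. For Gaussian generators, as for the sinc function, $k$ derivative orders give stable recovery whenever the largest gap is less than $k$.

Ghosh, Mulleti, and Seelamantula \cite[Theorem IV.1]{GMS} extended the Hermite iteration to planar Cartesian grids and non-separable generators. Their sufficient condition has one term for each coordinate and a mixed term, and they do not address its sharpness. We determine how far it can be improved when the interpolation uses two nodes and $k$ derivative orders per coordinate. In their notation, this is the case $m=n=1$, $r=s=k-1$. Let $\delta_k^0$ be the gap allowed by their condition with the best interpolation constants, and let $\delta_k^*$ be the true critical gap. For three of the generators in \cite{GMS}, we obtain the following values as $k\to\infty$.
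\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Generator & $\delta_k^0$ & $\delta_k^*$ & $\lim\delta_k^*/\delta_k^0$\\
\hline
$\sinc x\,\sinc y$ & $\sim4k/(\pi e)$ & $=k$ & $\pi e/4$\\
$e^{-\pi(x^2+y^2)}$ & $\sim\sqrt{4k/(\pi e)}$ & $\sim\sqrt{8k/(\pi e)}$ & $\sqrt2$\\
$(1-x^2-y^2)/(1+x^2+y^2)^3$ & $\to\sqrt2$ & $\to2\sqrt2$ & $2$\\
\hline
\end{tabular}
\end{center}
In the first row, the whole loss comes from the proof. In the other two, a better proof gains only the stated constant, because the algorithm then fails on samples that still determine the signal stably. We know of no earlier divergence result of this kind for the Hermite iteration.

Our contributions are (i) a contraction estimate that uses Bernstein constants of order $k$ instead of $2k$; (ii) geometric convergence at all gaps below the Nyquist value for the sinc generator and every $k$; (iii) a divergence criterion derived from the trace of a polyphase matrix; and (iv) matching asymptotic bounds on the critical gap for isotropic Gaussians and for the class of radial generators defined in Section II-C.

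Section II fixes the model. Section III proves the convergence results, Section IV constructs the divergent grids and determines the threshold, and Section V summarizes the scope of the results.

\section{Preliminaries and Sampling Model}

\subsection{Notation and basic spaces}
We write $\|\cdot\|$ for the $L^2$ norm and for operator norms, and $\widehat f(\bm\omega)=\int f(\mathbf t)e^{-2\pi\ii\bm\omega\cdot\mathbf t}d\mathbf t$. A generator $\phi\in L^2(\R^2)$ is stable if $G(\bm\omega)=\sum_{\bm n\in\Z^2}|\widehat\phi(\bm\omega+\bm n)|^2$ lies between two positive constants almost everywhere. Let $V$ be the closed span of its integer translates and $\mathcal P$ the orthogonal projection onto $V$. Put
$$
\Theta^{(k,l)}=\esssup_{\bm\omega}\frac1{G(\bm\omega)}\sum_{\bm n\in\Z^2}|\omega_1+n_1|^{2k}|\omega_2+n_2|^{2l}|\widehat\phi(\bm\omega+\bm n)|^2 .
$$
The Bernstein-type inequality of \cite{GMS} reads
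\begin{equation}\label{bern}
\|\partial_x^k\partial_y^lf\|\le(2\pi)^{k+l}\sqrt{\Theta^{(k,l)}}\,\|f\|,\qquad f\in V.
\end{equation}
Let $c_k$ be the largest constant such that $c_k\|g\|^2\le\|g^{(k)}\|^2$ for all $g\in H_0^k(0,1)$. B\"ottcher and Widom \cite{BW} proved that
\begin{equation}\label{bw}
c_k\sim\sqrt{8\pi k}\,(4k/e)^{2k}.
\end{equation}

\subsection{The iteration and its critical gap}
A grid is a product $X\times Y$ of separated increasing sequences $X=\{\xi_i\}_{i\in\Z}$ and $Y=\{\eta_j\}_{j\in\Z}$ whose gaps have finite suprema $\delta_X$ and $\delta_Y$. The samples are $\partial_x^u\partial_y^vf(\xi_i,\eta_j)$, $0\le u,v<k$. They are \emph{stable} if their $\ell^2$ norm is equivalent to $\|f\|$ on $V$, with constants that may depend on $k$ and on the grid.

On each interval $[\xi_i,\xi_{i+1}]$, let $\mathcal I_Xg$ be the polynomial of degree less than $2k$ that matches $g,\dots,g^{(k-1)}$ at both endpoints. Set $\mathcal H=\mathcal I_X\mathcal I_Y$ and $\A=\mathcal P\mathcal H|_V$. The iteration of \cite{GMS}, with relaxation parameter $\tau>0$, is
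\begin{equation}\label{iter}
f_0=\A f,\qquad f_{\nu+1}=f_\nu+\tau\A(f-f_\nu),
\end{equation}
so that $f-f_\nu=(I-\tau\A)^\nu(I-\A)f$. The \emph{critical gap} $\delta_k^*$ is the supremum of the numbers $\delta$ such that, with $\tau=1$, we have $f_\nu\to f$ in $L^2$ for every $f\in V$ and every grid with $\delta_X,\delta_Y\le\delta$.

The sufficient condition of \cite{GMS} is $q_X+q_Y+q_{XY}<1$. For two nodes, the best interpolation constant in it is the norm $1/c_k$ of the clamped Green operator of order $2k$; see \cite{BW}. With this constant,
$$
q_X=\frac{(2\pi\delta_X)^{2k}}{c_k}\sqrt{\Theta^{(2k,0)}},\qquad
q_{XY}=\frac{(4\pi^2\delta_X\delta_Y)^{2k}}{c_k^2}\sqrt{\Theta^{(2k,2k)}},
$$
and $q_Y$ is defined symmetrically. We denote by $\delta_k^0$ the value of $\delta_X=\delta_Y$ at which the sum equals $1$.

\subsection{Generators}
Besides the sinc generator, we consider two types.
\begin{itemize}
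\item[(E)] $\widehat\phi$ is continuous, nonnegative, and radial, and $\widehat\phi(\bm\omega)\sim C|\bm\omega|^\beta e^{-\alpha|\bm\omega|^p}$ as $|\bm\omega|\to\infty$, where $C,\alpha>0$, $\beta\in\R$, and $0<p\le1$.
\item[(G)] $\widehat\phi(\bm\omega)=e^{-\alpha|\bm\omega|^2}$ with $\alpha>0$. Here we set $p=2$ and $\beta=0$.
\end{itemize}
In both cases $G$ is continuous and positive, so $\phi$ is stable. Define
\begin{equation}\label{Delta}
\Delta_k=\frac{2\sqrt2\,k}{\pi e}\Big(\frac{e\alpha p}{2k}\Big)^{1/p}.
\end{equation}
Up to constants independent of $k$ and $l$, the number $\Theta^{(k,l)}$ lies between the maximum of $|\omega_1|^{2k}|\omega_2|^{2l}\widehat\phi(\bm\omega)^2$ and the maximum of the same function multiplied by $(1+|\bm\omega|)^3$. These maxima are attained on an axis if $l=0$ and on the diagonal if $l=k$. Since $\max_{R>0}R^ke^{-\alpha R^p}=(k/(e\alpha p))^{k/p}$, we obtain
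\begin{equation}\label{theta}
\big(\Theta^{(k,0)}\big)^{1/(2k)}\sim\Big(\frac{k}{e\alpha p}\Big)^{1/p},\qquad
\big(\Theta^{(k,k)}\big)^{1/(4k)}\sim\frac1{\sqrt2}\Big(\frac{2k}{e\alpha p}\Big)^{1/p}.
\end{equation}

\section{Convergence on Irregular Cartesian Grids}

\subsection{Factorization of the Hermite Error}
Let $\Pi_X$ be the orthogonal projection of $L^2(\R)$ onto the functions that are polynomials of degree less than $k$ on each interval of $X$, and let $D=d/dx$. The next lemma is a form of the classical first integral relation for spline interpolation \cite{SV}.

\begin{lem}\label{factor}
There is a linear map $R_X:L^2(\R)\to H^k(\R)$ such that
$$
D^kR_X=I-\Pi_X,\qquad I-\mathcal I_X=R_XD^k\ \text{ on }H^k(\R),\qquad \|R_Xg\|\le\delta_X^kc_k^{-1/2}\|g\|.
$$
\end{lem}
\begin{proof}
On each interval, let $R_Xg$ be the $k$-fold primitive of $(I-\Pi_X)g$ taken from the left endpoint. Its derivatives of order less than $k$ vanish there. They also vanish at the right endpoint, because $(I-\Pi_X)g$ is orthogonal to the polynomials of degree less than $k$. The definition of $c_k$ gives the norm bound, and the pieces join to a function in $H^k(\R)$. Finally, $g-R_XD^kg$ has the same Hermite data as $g$, and its $k$-th derivative is $\Pi_XD^kg$. It therefore equals $\mathcal I_Xg$.
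\end{proof}

Define
$$
\widetilde q_X=\frac{(2\pi\delta_X)^k}{\sqrt{c_k}}\sqrt{\Theta^{(k,0)}},\qquad
\widetilde q_Y=\frac{(2\pi\delta_Y)^k}{\sqrt{c_k}}\sqrt{\Theta^{(0,k)}},\qquad
\widetilde q_{XY}=\frac{(4\pi^2\delta_X\delta_Y)^k}{c_k}\sqrt{\Theta^{(k,k)}}.
$$

\begin{thm}[\bf Contraction estimate]\label{contract}
If $\phi$ is a stable generator and these three numbers are finite, then
$$
\|I-\A\|\le\widetilde q_X+\widetilde q_Y+\widetilde q_{XY}.
$$
\end{thm}
\begin{proof}
By \eqref{bern}, $V\subset H^k(\R)\otimes H^k(\R)$. Lemma \ref{factor} in each variable gives
$$
f-\mathcal Hf=R_X\partial_x^kf+R_Y\partial_y^kf-R_XR_Y\partial_x^k\partial_y^kf .
$$
Apply $\mathcal P$, the bounds for $R_X$ and $R_Y$, and \eqref{bern}.
\end{proof}

\subsection{The Bandlimited Case}
Let $PW$ be the space of functions in $L^2(\R)$ with spectrum in $[-\frac12,\frac12]$. The projection $P$ onto $PW$ commutes with differentiation. This lets us extend the Sobolev-space observation of \cite{TRM} to every $k$. To obtain geometric convergence in $L^2$, we also need a spectral gap. We prove it by Beurling's method of weak limits and a standard passage from the uniform norm to the $L^2$ norm; compare \cite[Section 3]{GRS}.

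\begin{lem}\label{moments}
If $\delta_X<k$, there is $c>0$ such that $\|\Pi_Xg\|^2\ge c\|g\|^2$ for all $g\in PW$.
\end{lem}
\begin{proof}
Fix $B$ with $\pi<B<\pi k/\delta_X$. We first show that
\begin{equation}\label{sup}
\|g\|_\infty\le C\|\Pi_Xg\|_\infty
\end{equation}
for all entire $g$ of exponential type at most $B$ that are bounded on $\R$. Otherwise, there are such functions $g_n$, real on $\R$, with $\|g_n\|_\infty=1$ and $\|\Pi_Xg_n\|_\infty\to0$. Translate $g_n$ and $X$ together so that $|g_n(0)|\ge\frac12$. Along a subsequence, $g_n$ converges locally uniformly to a bounded $g\ne0$ of type at most $B$, and the translates of $X$ converge to a separated sequence with gaps at most $\delta_X$. On each interval of this sequence, $g$ is orthogonal to the polynomials of degree less than $k$, so it changes sign at least $k$ times. Its zeros have density at least $k/\delta_X>B/\pi$, contrary to Jensen's formula.

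Now let $g\in PW$. Take a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in $[-1,1]$. Put $\chi_y(x)=\chi(\varepsilon(x-y))$, where $0<2\pi\varepsilon\le B-\pi$. On $J_i=[\xi_i,\xi_{i+1}]$,
$$
\sup_{J_i}|\Pi_X(g\chi_y)|^2\le C|\chi_y(\xi_i)|^2\int_{J_i}|\Pi_Xg|^2+C\sup_{J_i}|g|^2\int_{J_i}|\chi_y'|^2 .
$$
By \eqref{sup}, $|g(y)|^2$ is at most a constant times the sum of these bounds over $i$. Also, $\sum_i\sup_{J_i}|g|^2\le C(\|g\|^2+\|g'\|^2)\le C\|g\|^2$. Integration in $y$ yields
$$
\|g\|^2\le C\varepsilon^{-1}\|\Pi_Xg\|^2+C\varepsilon\|g\|^2,
$$
with $C$ independent of $\varepsilon$. A small $\varepsilon$ completes the proof.
\end{proof}

\begin{thm}[\bf Convergence up to the Nyquist gap]\label{sincthm}
Let $\phi(x,y)=\sinc x\,\sinc y$ and $k\ge1$. On every grid with $\delta_X,\delta_Y<k$, the iteration \eqref{iter} with $\tau=1$ satisfies $\|f-f_\nu\|\le C\rho^\nu\|f\|$ for all $f\in V$, where $C$ and $\rho<1$ depend on $k$ and the grid. Moreover, $\delta_k^*=k$.
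\end{thm}
\begin{proof}
Here $V=PW\otimes PW$ and $\A=\A_X\otimes\A_Y$, with $\A_X=P\mathcal I_X|_{PW}$. By Lemma \ref{factor}, $I-\A_X=(PR_X)D^k$ is a product of two bounded operators on $PW$. Its nonzero spectrum is that of the reversed product
$$
D^kPR_X=P(I-\Pi_X)|_{PW}.
$$
This operator is self-adjoint, with spectrum in $[0,1-c]$ by Lemma \ref{moments}. Thus $\spec\A_X$ and $\spec\A_Y$ are compact subsets of $(0,1]$. The same holds for $\spec\A$, since $\A_X\otimes I$ and $I\otimes\A_Y$ commute. Hence $I-\A$ has spectral radius less than $1$.

If $\delta>k$ and $\varepsilon>0$ is small, then $f(x,y)=\sin^k(\pi x/\delta)\sinc(\varepsilon x)\sinc y$ belongs to $V$. All its samples on $\delta\Z^2$ vanish, so $f_\nu=0$ for all $\nu$.
\end{proof}

\section{Divergence via Polyphase Analysis}
A large value of $\|I-\A\|$ does not imply divergence, so we must locate the spectrum of $\A$. On a uniform grid with rational spacing, $\A$ is represented by a finite polyphase matrix. We show that aliasing from the spectral tail of $\phi$ makes the mean trace of this matrix negative for some shift of the grid.

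\subsection{Aliasing Coefficients}
Let $X=\theta+\delta\Z$. There are real, compactly supported piecewise polynomials $B_0,\dots,B_{k-1}$ such that
$\mathcal I_Xg=\sum_{n}\sum_{u<k}g^{(u)}(\theta+n\delta)B_u(\cdot-\theta-n\delta)$. Put $h(\mu,\lambda)=\delta^{-1}\sum_{u<k}(2\pi\ii\lambda)^u\widehat B_u(\mu)$. If $\widehat g$ is bounded and rapidly decreasing, Poisson summation gives
\begin{equation}\label{alias}
\widehat{\mathcal I_Xg}(\mu)=\sum_{m\in\Z}h(\mu,\mu+m/\delta)\,\widehat g(\mu+m/\delta)\,e^{2\pi\ii m\theta/\delta}\quad\text{a.e.}
\end{equation}
Let $j_n$ be the spherical Bessel function, and set $S_n(a)=aj_n(a)$ and
\begin{equation}\label{Lambda}
\Lambda_n(b)=\frac{(2n+1)!!\,j_n(b)}{b^n}=\sum_{m\ge0}\frac{(-b^2/2)^m}{m!\,(2n+3)(2n+5)\cdots(2n+2m+1)} .
\end{equation}

\begin{lem}\label{symbol}
We have $0\le h(\mu,\mu)\le1$. If $\lambda=\mu+N/\delta$ with $N\in\mathbb N$, and $a=\pi\delta\lambda$, $b=\pi\delta\mu$, then
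$$
h(\mu,\lambda)=\frac{(-1)^{N+1}a^k}{\pi N(2k-1)!!}\Big[S_k(a)\Lambda_{k-1}(b)-\frac{b}{2k+1}S_{k-1}(a)\Lambda_k(b)\Big].
$$
\end{lem}
\begin{proof}
Allow $N=0$ for the moment. By continuity, we may assume $ab\ne0$. Since $\lambda-\mu\in\delta^{-1}\Z$, the definition of $h$ gives
$$
h(\mu,\lambda)=\frac1\delta\int_0^\delta\big(\mathcal I_{\delta\Z}e^{2\pi\ii\lambda\,\cdot}\big)(x)\,e^{-2\pi\ii\mu x}dx
=\mathbf 1_{N=0}-\frac{(-1)^N}2\int_{-1}^1E(t)e^{-\ii bt}dt,
$$
where $E$ is the two-node Hermite error of $e^{\ii at}$ on $[-1,1]$. The Legendre expansion $e^{\ii at}=\sum_n(2n+1)\ii^nj_n(a)P_n(t)$ and Lemma \ref{factor} give
$E^{(k)}=(\ii a)^k\sum_{n\ge k}(2n+1)\ii^nj_n(a)P_n$. After $k$ integrations by parts, whose boundary terms vanish,
$$
\frac12\int_{-1}^1E(t)e^{-\ii bt}dt=\Big(\frac ab\Big)^k\sum_{n\ge k}(2n+1)j_n(a)j_n(b).
$$
For $N=0$, the claim follows from $\sum_{n\ge0}(2n+1)j_n(a)^2=1$. For $N\ge1$, put $w_n=j_n(a)j_{n-1}(b)-j_{n-1}(a)j_n(b)$. The recurrence $(2n+1)j_n(z)=z(j_{n-1}(z)+j_{n+1}(z))$ gives
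$$
(b^{-1}-a^{-1})(2n+1)j_n(a)j_n(b)=w_n-w_{n+1}.
$$
The sum therefore equals $ab\,w_k/(a-b)$, and $a-b=\pi N$.
\end{proof}

\subsection{A Trace Criterion}

\begin{lem}\label{trace}
Let $\phi$ be of type {\rm(E)} or {\rm(G)}, let $\delta=N/L$ with $N,L\in\mathbb N$, and put
\begin{equation}\label{K}
K=\int_{\R^2}h(\mu_1,\mu_1+L)\,h(\mu_2,\mu_2+L)\,\frac{\widehat\phi(\mu_1+L,\mu_2+L)\,\widehat\phi(\bm\mu)}{G(\bm\mu)}\,d\bm\mu .
\end{equation}
Then there is $\bm\theta\in\R^2$ such that, on the grid $\bm\theta+\delta\Z^2$, some $z\in\spec\A$ satisfies $\re z\le1-|K|$.
\end{lem}
\begin{proof}
Let $\widehat\psi=\widehat\phi/\sqrt G$. Then $\psi$ is real and its integer translates form an orthonormal basis of $V$. Write $\mathcal H_{\bm\theta}$ and $\A_{\bm\theta}$ for the operators on $\bm\theta+\delta\Z^2$. By \eqref{alias}, the real function $F(\bm\theta)=\langle\mathcal H_{\bm\theta}\psi,\psi\rangle$ has the absolutely convergent expansion $\sum_{\bm m}K_{\bm m}e^{2\pi\ii\bm m\cdot\bm\theta/\delta}$, where
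$$
K_{\bm m}=\int_{\R^2}h(\mu_1,\mu_1+m_1/\delta)\,h(\mu_2,\mu_2+m_2/\delta)\,\widehat\psi(\bm\mu+\bm m/\delta)\,\widehat\psi(\bm\mu)\,d\bm\mu .
$$
We have $K_{(N,N)}=K$ by the periodicity of $G$, and $K_{\bm0}\le1$ by Lemma \ref{symbol}.

The diagonal entries of $\A_{\bm\theta}$ in this basis are $F(\bm\theta-\bm n)$. Consider their average
$$
T(\bm\theta)=N^{-2}\sum_{\bm n\in\{0,\dots,N-1\}^2}F(\bm\theta-\bm n).
$$
Since $N/\delta$ is an integer, the Fourier coefficients of $T$ at $\bm0$ and $(N,N)$ are again $K_{\bm0}$ and $K$. The function $T-\min T$ is nonnegative, so $|K|\le K_{\bm0}-\min T$. Hence $T(\bm\theta)\le1-|K|$ for some $\bm\theta$.

Since $N=L\delta$, the operator $\A_{\bm\theta}$ commutes with translations by $N\Z^2$. The polyphase decomposition makes it unitarily equivalent to multiplication by a bounded $N^2\times N^2$ matrix function $\mathbf M(\bm\omega)$ on $[0,1]^2$, and
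$$
T(\bm\theta)=N^{-2}\int_{[0,1]^2}\operatorname{tr}\mathbf M(\bm\omega)\,d\bm\omega .
$$
For almost every $\bm\omega$, the matrix $\mathbf M(\bm\omega)$ lies in the essential range of $\mathbf M$, so its eigenvalues belong to $\spec\A_{\bm\theta}$. Thus $\min\{\re z:z\in\spec\A_{\bm\theta}\}\le T(\bm\theta)$.
\end{proof}

\subsection{Choice of the Grid}
We use Debye's asymptotic formula \cite[Chapter VIII]{Wat}. Let $S_n^+(z)=\sqrt{\pi z/2}\,H^{(1)}_{n+1/2}(z)$, so that $S_n=\re S_n^+$ on $(0,\infty)$. For fixed $\kappa>1$, uniformly for $z/n$ in a small complex disc about $\kappa$,
\begin{equation}\label{debye}
S_n^+(z)=\Phi_n'(z)^{-1/2}e^{\ii\Phi_n(z)}(1+o(1))\qquad(n\to\infty),
\end{equation}
where
$$
\Phi_n(z)=\sqrt{z^2-(n+\tfrac12)^2}-(n+\tfrac12)\arccos\frac{n+\frac12}{z}-\frac\pi4,\qquad
\Phi_n'(z)=\sqrt{1-(n+\tfrac12)^2/z^2}.
$$
We also use $|S_n(a)|\le|a|$ for real $a$. Poisson's integral represents $\Lambda_n$ as the characteristic function of an even probability density. Together with \eqref{Lambda}, this gives
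\begin{equation}\label{Lbound}
|\Lambda_n(b)|\le\Lambda_n(\ii\im b)\le\exp\frac{(\im b)^2}{4n+6}.
\end{equation}

\begin{lem}\label{large}
Let $\phi$ be of type {\rm(E)} or {\rm(G)}. For every $\gamma>1$, apart from a countable set when $p=1$, there are integers $N=N(k)$ and $L=L(k)$ such that
$$
N/L=(\gamma+o(1))\Delta_k\qquad\text{and}\qquad|K|\ge(\gamma+o(1))^{2k}.
$$
\end{lem}
\begin{proof}
In this proof, constants may depend on $\phi$ and $\gamma$, but not on $k$.

\emph{Step 1: normalization.} Put $L_k=2^{-1/2}((2k+\beta)/(\alpha p))^{1/p}$. We will choose
$$
L\in\{\lfloor L_k\rfloor,\lfloor L_k\rfloor+1\},\qquad N\in\{\lfloor\gamma\Delta_kL\rfloor,\lfloor\gamma\Delta_kL\rfloor+1\}.
$$
For all these choices, $\delta=N/L\sim\gamma\Delta_k$ and
$$
\pi N/k\to\kappa=2\gamma e^{1/p-1}>2e^{-1/2}>1 .
$$
By Lemma \ref{symbol},
\begin{equation}\label{KM}
K=M\int_{\R^2}w(\bm\mu)W(\mu_1)W(\mu_2)\frac{\widehat\phi(\bm\mu)}{G(\bm\mu)}\,d\bm\mu,\qquad
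M=\Big(\frac{(\pi N)^{k-1}}{(2k-1)!!}\Big)^2\widehat\phi(L,L),
\end{equation}
where, with $b=\pi\delta\mu$,
\begin{align*}
w(\bm\mu)&=\Big(1+\frac{\mu_1}L\Big)^k\Big(1+\frac{\mu_2}L\Big)^k\frac{\widehat\phi(L+\mu_1,L+\mu_2)}{\widehat\phi(L,L)},\\
W(\mu)&=S_k(\pi N+b)\Lambda_{k-1}(b)-\frac b{2k+1}S_{k-1}(\pi N+b)\Lambda_k(b).
\end{align*}
Stirling's formula gives $M^{1/(2k)}\to(e\kappa/2)e^{-1/p}=\gamma$. It remains to show that the integral in \eqref{KM} can be made at least $e^{-o(k)}$ in modulus.

On the positive quadrant, the function $k\log(\omega_1\omega_2)+\beta\log|\bm\omega|-\alpha|\bm\omega|^p$ is maximal at $(L_k,L_k)$, and its maximum tends to infinity. Within any fixed distance of this point, its Hessian is $O(k/L^2)=O(k^{1-2/p})$. Hence $|w|\le C$ on $\R^2$, and for type (E) we also have $w\to1$ pointwise. For real $\mu$, the elementary bounds on $S_n$ and $\Lambda_n$ give
\begin{equation}\label{crude}
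|W(\mu)|\le Ck(1+|\mu|)^2 .
\end{equation}

Put $\vartheta=\Phi_k(\pi N)$ and $\sigma_k=\Phi_k'(\pi N)$. Then $\sigma_k\to\sigma=\sqrt{1-\kappa^{-2}}\in(0,1)$. Replacing $N$ by $N+1$ increases $\vartheta$ by $\pi\sigma+o(1)$. Thus there is $c>0$ such that, for large $k$ and any $Z\in\mathbb C$,
\begin{equation}\label{phase}
|\re(e^{\ii\vartheta}Z)|\ge c|Z|\quad\text{for at least one of the two choices of }N.
\end{equation}

\emph{Step 2: type {\rm(E)}.} Here $\delta$ tends to a limit $\delta_\infty$, which is $0$ for $p<1$ and $\gamma\sqrt2\,\alpha/\pi$ for $p=1$. By \eqref{debye} and \eqref{Lbound}, $W$ is uniformly bounded on $[-\varepsilon L,\varepsilon L]$ for a small fixed $\varepsilon$. For fixed $\mu$,
$$
W(\mu)=\sigma^{-1/2}\cos(\vartheta+2\pi t\mu)+o(1),\qquad t=\sigma\delta_\infty/2 .
$$
The region $|\bm\mu|>\varepsilon L$ contributes $o(1)$ to the integral in \eqref{KM}, by \eqref{crude} and $L^p\asymp k$. Since $\widehat\phi/G$ is even in each variable, dominated convergence gives
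$$
K/M=\sigma^{-1}\Psi(t)\cos^2\vartheta+o(1),\qquad
\Psi(t)=\int_{\R^2}\cos(2\pi t\mu_1)\cos(2\pi t\mu_2)\frac{\widehat\phi(\bm\mu)}{G(\bm\mu)}\,d\bm\mu .
$$
We have $\Psi(0)>0$, and $t=0$ if $p<1$. If $p=1$, then $\Psi$ is real-analytic and $t=\alpha\sqrt{\gamma^2-1/4}/(\sqrt2\,\pi)$, so $\Psi(t)\ne0$ except for countably many $\gamma$. Now \eqref{phase} with $Z=1$ gives $|K|\ge cM$ for large $k$.

\emph{Step 3: type {\rm(G)}, reduction to residues.} Now $\delta\asymp\sqrt k$, and the integral is small because of oscillation. We evaluate it from the complex zeros of $G$. All functions in \eqref{KM} factor, so $K=MJ^2$, where
$$
J=\int_\R\frac{w_1(\mu)W(\mu)e^{-\alpha\mu^2}}{G_1(\mu)}\,d\mu,\qquad
w_1(\mu)=\Big(1+\frac\mu L\Big)^ke^{-2\alpha L\mu-\alpha\mu^2},\qquad
G_1(\mu)=\sum_{n\in\Z}e^{-2\alpha(\mu+n)^2}.
$$
By the Jacobi triple product, for $\re Q>0$ the zeros of $\zeta\mapsto\sum_ne^{-Qn^2+\zeta n}$ are simple and form the set
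\begin{equation}\label{jacobi}
(2\Z+1)Q+(2\Z+1)\pi\ii .
\end{equation}
Put $v_0=\pi/(4\alpha)$. The zeros of the $1$-periodic function $G_1$ in the strip $0\le\im\mu\le2v_0$ are therefore the simple zeros $\mu_n=n+\frac12+\ii v_0$, $n\in\Z$.

Let $U=\lceil k^{1/3}\rceil$. Define $W^+$ by replacing $S_n$ with $S_n^+$ in $W$, and put $F(\mu)=w_1(\mu)W^+(\mu)e^{-\alpha\mu^2}$. By \eqref{crude},
$$
J=\re\int_{-U}^U\frac{F(\mu)}{G_1(\mu)}\,d\mu+O(e^{-\alpha U^2/2}).
$$
Consider $\mu=u+\ii v$ with $|u|\le U$ and $0\le v\le2v_0$. Then $b=\pi\delta\mu=o(k)$, so \eqref{debye} applies. Put $\varrho=\pi\sigma_k\delta\asymp\sqrt k$. For $n\in\{k-1,k\}$, the function $\Phi_n$ is real at real points of this region, and $\Phi_n'(\pi N+b)=\sigma_k+O((1+|b|)/k)$. Integrating vertically gives
$$
\im\Phi_n(\pi N+b)=\varrho v+O(1+|u|).
$$
The factors $\Lambda_n(b)$ are bounded by \eqref{Lbound}. Since $L^2\asymp k$ and $U=o(L)$, we also have $|w_1(\mu)|\le Cw_1(u)\le C$. Consequently,
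\begin{equation}\label{Fbound}
|F(u+\ii v)|\le Ce^{-\varrho v-\alpha u^2+C|u|}.
\end{equation}
On the top and vertical sides of this rectangle, $|G_1|$ is bounded below independently of $k$. These sides contribute $O(e^{-2\varrho v_0}+e^{-\alpha U^2/2})=o(e^{-\varrho v_0})$. The residue theorem yields
\begin{equation}\label{res}
J=\re\Big(\frac{2\pi\ii}{G_1'(\mu_0)}\sum_{n=-U}^{U-1}F(\mu_n)\Big)+o(e^{-\varrho v_0}).
\end{equation}

\emph{Step 4: the residues do not cancel.} Put $d=L-L_k\in[-1,1]$, where now $L_k=\sqrt{k/(2\alpha)}$. For fixed complex $\mu$, Taylor expansion and \eqref{Lambda} give
\begin{align*}
w_1(\mu)&=e^{-2\alpha\mu^2-4\alpha d\mu}+o(1),\\
\Lambda_{k-1}(b)&=e^{-(2\alpha\gamma^2/e)\mu^2}+o(1),\\
\Phi_k(\pi N+b)&=\vartheta+\varrho\mu+c'\mu^2+o(1),
\end{align*}
where $c'=\lim\frac12\pi^2\delta^2\Phi_k''(\pi N)$ is real. The second term of $W^+$ is negligible because $b/k\to0$. Set $Q=\alpha(3+2\gamma^2/e)-\ii c'$. Using \eqref{Fbound} to dominate the sum in \eqref{res}, we obtain
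\begin{equation}\label{J}
e^{\varrho v_0}J=\re\big(e^{\ii\vartheta}Z(d,\varrho)\big)+o(1),\qquad
Z(d,\varrho)=\frac{2\pi\ii}{\sqrt\sigma\,G_1'(\mu_0)}\sum_{n\in\Z}e^{\ii\varrho(n+1/2)-Q\mu_n^2-4\alpha d\mu_n}.
\end{equation}
Up to a nonvanishing factor, $Z$ equals $\sum_ne^{-Qn^2+\zeta n}$ with $\zeta=\ii\varrho-2Q\mu_0-4\alpha d$. Taking real parts in \eqref{jacobi}, we see that $Z$ can vanish only when $d$ belongs to a fixed arithmetic progression of step $\re Q/(2\alpha)>3/2$.

The two available values of $d$ differ by $1$, so one of them is at distance at least $1/4$ from this progression. Choose $L$ accordingly. By compactness and periodicity in $\varrho$, we then have $|Z(d,\varrho)|\ge c>0$ for all real $\varrho$. Replacing $N$ by $N+1$ changes $\varrho$, and hence $Z$, by $o(1)$. By \eqref{phase} and \eqref{J}, one choice of $N$ gives $|J|\ge ce^{-\varrho v_0}\ge e^{-C\sqrt k}$. This proves the lemma.
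\end{proof}

The samples on these grids still determine the signal stably.

\begin{lem}\label{stable}
Let $\phi$ be of type {\rm(E)} or {\rm(G)}, and let $\delta=\delta(k)\sim\gamma\Delta_k$ for a fixed $\gamma>0$. For all large $k$ and every $\bm\theta$, the samples on $\bm\theta+\delta\Z^2$ are stable.
\end{lem}
\begin{proof}
The upper bound follows from \eqref{bern} and the Sobolev inequality on each cell, so we prove the lower bound.

For type (G), we use \cite[Theorem 1.1]{GRS}: a separated set with bounded multiplicities and weighted lower Beurling density greater than $1$ is a stable sampling set for the univariate Gaussian space. Here the weighted density is $k/\delta>1$, and the bivariate inequality follows by taking tensor products.

If $p<1$, then $\delta\to0$. Theorem \ref{contract} for bilinear interpolation shows that the corresponding approximation operator is eventually invertible. Hence the function values alone are stable.

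Let $p=1$, so that $\delta\to\delta_\infty>0$. For $\Omega\subset\R^2$, put
$$
\mathcal E_\Omega(f)=\sum_{u,v\ge0}\Big(\frac{\varepsilon^{u+v}}{u!\,v!}\Big)^2\|\partial_x^u\partial_y^vf\|_{L^2(\Omega)}^2 .
$$
For a small fixed $\varepsilon$, Plancherel's theorem and the exponential decay of $\widehat\phi$ give $\mathcal E_{\R^2}(f)\le C_0\|f\|^2$ on $V$. Suppose that stability fails for infinitely many $k$. For each of them, choose $f\ne0$ whose squared samples sum to at most $\|f\|^2/k$. For a cell $\Omega$, let $\mathcal S_\Omega(f)$ be the sum of the squared moduli of the samples at its lower left corner. Summing over the cells, we find one with
$$
C_0^{-1}\mathcal E_\Omega(f)+k\,\mathcal S_\Omega(f)\le2\|f\|_{L^2(\Omega)}^2\ne0 .
$$
Rescale this cell to $[0,1]^2$ and normalize $f$ in $L^2([0,1]^2)$. By Rellich's theorem, a subsequence converges with all derivatives to a function of norm $1$. The bound on $\mathcal E_\Omega$ makes the limit real-analytic on the closed square. The bound on $\mathcal S_\Omega$ makes all its derivatives vanish at the origin. This is a contradiction.
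\end{proof}

These lemmas show that Theorem \ref{contract} has the correct asymptotic threshold.

\begin{thm}[\bf Critical gap]\label{main}
Let $\phi$ be of type {\rm(E)} or {\rm(G)}, let $\Delta_k$ be given by \eqref{Delta}, and let $k\to\infty$ with $\gamma$ fixed.
\begin{enumerate}
\item[(a)] If $0<\gamma<1$, then $\|I-\A\|\le(\gamma+o(1))^k$, uniformly over all grids with $\delta_X,\delta_Y\le\gamma\Delta_k$.
\item[(b)] Let $\gamma>1$, outside a countable set if $p=1$. For every large $k$, there is a uniform grid of spacing $(\gamma+o(1))\Delta_k$ on which the samples are stable and some $z\in\spec\A$ satisfies
$$
\re z\le-(\gamma+o(1))^{2k}.
$$
On this grid, for every $\tau>0$, there is $f\in V$ whose iterates \eqref{iter} are unbounded in $L^2$.
\item[(c)] $\delta_k^*\sim\Delta_k\sim2^{1/p}\delta_k^0$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\delta_X=\delta_Y=\gamma\Delta_k$, formulas \eqref{bw} and \eqref{theta} give
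\begin{equation}\label{limits}
\widetilde q_X^{\,1/k}\to2^{1/2-1/p}\gamma,\qquad\widetilde q_{XY}^{\,1/(2k)}\to\gamma,\qquad
q_X^{1/(2k)}\to\sqrt2\,\gamma,\qquad q_{XY}^{1/(4k)}\to2^{1/p}\gamma .
\end{equation}
The quantities for $Y$ equal those for $X$, and all of them increase with the gaps. Since $p\le2$, Theorem \ref{contract} proves (a).

Lemmas \ref{trace}, \ref{large}, and \ref{stable} provide the grid and the point $z$ in (b). Since $\re z<0$, the spectral mapping theorem gives
$$
\|(I-\tau\A)^\nu(I-\A)\|\ge|1-\tau z|^\nu|1-z|\longrightarrow\infty\qquad(\nu\to\infty)
$$
for every $\tau>0$. The uniform boundedness principle provides $f$.

Letting $\gamma\to1$ in (a) and (b) gives $\delta_k^*\sim\Delta_k$. The last two limits in \eqref{limits} give $\delta_k^0\sim2^{-1/p}\Delta_k$.
\end{proof}

\subsection{Illustrative Examples}

\begin{example}
For $\phi(x,y)=\sinc x\,\sinc y$, we have $q_X=(\pi\delta_X)^{2k}/c_k$ and $q_{XY}=q_Xq_Y$. Thus $\delta_k^0\sim4k/(\pi e)$, whereas $\delta_k^*=k$ by Theorem \ref{sincthm}.
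\end{example}

\begin{example}
The Gaussian $\phi(x,y)=e^{-\pi(x^2+y^2)}$ is of type (G) with $\alpha=\pi$, so $\delta_k^*\sim\sqrt{8k/(\pi e)}$. A uniform grid of this spacing carries about $\pi ek/8$ measurements per unit area. By \cite{GRS}, every uniform square grid with more than one measurement per unit area is stable. The iteration can therefore diverge at an oversampling factor that grows linearly with $k$.
\end{example}

\begin{example}
The non-separable generator
$$
\phi(x,y)={}_2F_1(2,2;1;-x^2-y^2)=\frac{1-x^2-y^2}{(1+x^2+y^2)^3}
$$
of \cite{GMS} has Fourier transform $2\pi^3|\bm\omega|^2K_0(2\pi|\bm\omega|)\sim\pi^3|\bm\omega|^{3/2}e^{-2\pi|\bm\omega|}$, where $K_0$ is the modified Bessel function. It is of type (E) with $p=1$ and $\alpha=2\pi$. Hence $\delta_k^0\to\sqrt2$ and $\delta_k^*\to2\sqrt2$. The critical gap stays bounded however many derivatives are measured, although any fixed spacing becomes stable for large $k$ by Lemma \ref{stable}.

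This threshold is set by the mixed term. For $1<\gamma<\sqrt2$, that is, for limiting spacings between $2\sqrt2$ and $4$, \eqref{limits} shows that both one-directional errors $I-\mathcal I_X$ and $I-\mathcal I_Y$ are exponentially small on $V$. The bivariate iteration nevertheless diverges on the grids of Theorem \ref{main}(b).
\end{example}

\section{Conclusion}
For two-node Hermite interpolation with $k$ derivative orders in each coordinate, the critical gap of the sinc generator is exactly $k$. For generators of types (E) and (G), the gap allowed by \cite{GMS} can be enlarged asymptotically by the factor $2^{1/p}$ and by no larger factor. Beyond that point there are stable uniform grids on which no positive relaxation parameter gives convergence. The divergence result concerns specific grids and large $k$. It does not cover interpolation blocks with more than two nodes or the sinc-Gaussian generator of \cite{GMS}.

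\begin{thebibliography}{10}
\bibitem{Gro} K.~Gr\"ochenig, ``Reconstruction algorithms in irregular sampling,'' \emph{Math. Comp.}, vol.~59, pp.~181--194, 1992.
\bibitem{Raz} H.~N. Razafinjatovo, ``Iterative reconstructions in irregular sampling with derivatives,'' \emph{J. Fourier Anal. Appl.}, vol.~1, pp.~281--295, 1994.
\bibitem{SR} A.~Antony Selvan and R.~Radha, ``Separation of zeros, a Hermite interpolation based and a frame based reconstruction algorithms for bandlimited functions,'' \emph{Sampl. Theory Signal Image Process.}, vol.~15, pp.~21--35, 2016.
\bibitem{Sel} A.~Antony Selvan, ``A new sampling density condition for shift-invariant spaces,'' arXiv:1702.00170, 2017.
\bibitem{TRM} N.~T. Thao, D.~Rzepka, and M.~Mi\'skowicz, ``Pseudo-inverse reconstruction of bandlimited signals from nonuniform generalized samples with orthogonal kernels,'' arXiv:2403.01672, 2024.
\bibitem{GRS} K.~Gr\"ochenig, J.~L. Romero, and J.~St\"ockler, ``Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames,'' \emph{Constr. Approx.}, vol.~51, pp.~1--25, 2020; arXiv:1712.07899.
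\bibitem{GMS} R.~Ghosh, S.~Mulleti, and C.~S. Seelamantula, ``Multichannel sampling and reconstruction in multidimensional shift-invariant spaces,'' arXiv:2610.36142, 2026.
\bibitem{BW} A.~B\"ottcher and H.~Widom, ``From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger--Sobolev inequalities,'' \emph{Oper. Theory Adv. Appl.}, vol.~171, pp.~73--87, 2007; arXiv:math/0412269.
\bibitem{SV} M.~H. Schultz and R.~S. Varga, ``$L$-splines,'' \emph{Numer. Math.}, vol.~10, pp.~345--369, 1967.
\bibitem{Wat} G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd~ed. Cambridge University Press, 1944.
\end{thebibliography}

\end{document}
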